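# Unequal Lags in Distributed Prediction-Correction: A Square-Root Law for Nash Equilibrium Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed prediction-correction algorithm (DPCA) of Chen, Ma, Yi and Hong, $N$ players follow a moving Nash equilibrium by extrapolating along a secant that reaches $q$ samples into the past. We ask whether all players should use the same lag $q$, and show that they should not. With one correction step per sample, we determine the best worst-case tracking error over all assignments of lags, up to absolute constants, on every connected graph and for every sufficiently small stepsize. When the stepsize is optimized as well, and the spectral gap and condition number are fixed, the best error is of order $N^2h^2$ with a common lag and $Nh^2$ with unequal lags, where $h$ is the sampling period. The optimum is attained by giving about $\sqrt N$ players a lag of about $\sqrt N$ and all others lag one. Every order-optimal assignment contains such a group. We also find an exact stability threshold, which shows that one long-lag player can stabilize the whole network and that a second one can destabilize it.

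## 1 Introduction

Players who communicate only with their neighbors can compute a Nash equilibrium (NE) by combining consensus with local gradient or proximal steps (Gadjov & Pavel, 2019; Bianchi, Belgioioso, & Grammatico, 2022; Tatarenko & Nedić, 2025). When the costs drift, the NE has to be tracked, often with only one exchange of messages per sample.

Prediction reduces the tracking error from $O(h)$ to $O(h^2)$ or better (Simonetto, Mokhtari, Koppel, Leus, & Ribeiro, 2016; Bastianello, Carli, & Simonetto, 2023). Extrapolation from consecutive iterates, however, calls for an accurate corrector. For instance, the second-order guarantee of Kamijima, Marumo, and Takeda (2025) assumes a contraction factor below $1/3$. Chen, Ma, Yi, and Hong (2022) avoid this requirement by taking the secant over $q$ samples. Their DPCA works with a single correction step of contraction factor $\rho$ once $q$ exceeds about $2\rho/(1-\rho)$. For a stepsize $\varepsilon$ and a monotonicity constant $\mu$, their factor satisfies $1-\rho\le 2\varepsilon\mu/N$. Their error bound per player is therefore at least of order $(N/\varepsilon\mu)^2h^2$.

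The lag is a local choice, and nothing obliges the players to agree on it. This paper asks which assignment of lags is best. Uncoordinated momentum parameters are known to be tolerated by some static algorithms (Xin & Khan, 2020; Nguyen, Nguyen, & Nedić, 2023). Deliberate asymmetry is known to improve the stability of vehicle platoons (Barooah, Mehta, & Hespanha, 2009) and power grids (Molnar, Nishikawa, & Motter, 2021). Limits on tracking have been obtained for centralized optimization (Madden, Becker, & Dall'Anese, 2021; Van Scoy & Bianchin, 2025). We know of no earlier study of unequal lags, and of no lower bound for the DPCA. Our results are the following, where the lower bounds assume a condition number of at least two.

1) We prove that a few players with long lags, placed anywhere in the graph, allow all others to use lag one. The result covers nonlinear, time-varying, strongly monotone games.

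2) We prove a converse for arbitrary assignments of lags. Together, the two results give the optimal error at a given small stepsize. It is smaller than the best common-lag error by a factor that ranges from order $N$ to order $N^2$.

3) We optimize over all stepsizes and obtain the square-root law stated in the abstract.

4) We show that, as $\varepsilon\to0$, a group of $m$ long-lag players has stability threshold $2m/(\varepsilon\mu)$, with the exact constant.

Section 2 states the problem and Section 3 describes the algorithm. Section 4 contains the results, Section 5 works out a small case, and Section 6 concludes. The technical lemmas are proved in Section 7.

*Notation:* $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. We write $\mathbf 1$ for the column of ones, $\mathbf e_i$ for a unit vector, $\mathrm i$ for the imaginary unit, and $A\circ G$ for the entrywise product. Strategy vectors are stacked as rows. For $X$ with $N$ rows,
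$$\bar x=\mathbf 1^TX/N,\qquad X^\perp=X-\mathbf 1\bar x,\qquad \|X\|_\circ=\|X^\perp\|+\|\bar x\|\le2\|X\|.$$
Every row of $X$ has norm at most $\|X\|_\circ$, and so does the diagonal of a square $X$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The relation $\asymp$ means equality up to constant factors.

## 2 Problem Formulation

Let $\mathcal V=\{1,\dots,N\}$ with $N\ge2$. Player $i$ chooses $x_i\in\mathbb R$ and has cost $J_i^t(x)$. The pseudogradient is $F^t(x)=[\nabla_iJ_i^t(x)]_{i\in\mathcal V}$, and the NE trajectory $x^*(t)$ solves $F^t(x^*(t))=0$. The game is sampled at the times $t_k=kh$.

**Assumption 1.** The trajectory $x^*$ is twice continuously differentiable, with $\|\dot x^*\|\le c_1$ and $\|\ddot x^*\|\le c_2$ for some $c_1,c_2>0$.

**Assumption 2.** Every $F^t$ is $\mu$-strongly monotone and $\theta$-Lipschitz. We put $\kappa=\theta/\mu$.

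**Remark 1.** Chen et al. (2022) impose smoothness player by player. We use the Lipschitz constant of the whole pseudogradient, as Bianchi et al. (2022) do.

The players communicate over a connected undirected graph with weights $a_{ij}$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. We fix a consensus gain $\alpha$ and a number $\gamma$ such that
$$0<\gamma\le\alpha\lambda_2\le\alpha\lambda_N\le1,$$
and write $\mathcal L=\alpha L$. At time $t_k$, player $i$ holds an estimate $x_k^i\in\mathbb R^N$ of all strategies and plays its $i$th entry. With $x_k$ denoting the profile actually played, the tracking error is
$$\mathrm{err}_k=\max\Big\{\|x_k-x^*(t_k)\|,\ \max_i\|x_k^i-x^*(t_k)\|\Big\}.$$

For a matrix $X$ with rows $x^i$, let $\boldsymbol F^t(X)=[\nabla_iJ_i^t(x^i)]_{i\in\mathcal V}$. The following estimate is standard.

**Lemma 1.** *Under Assumption 2, $\|\boldsymbol F^t(X)-F^t(z)\|\le\theta\|X-\mathbf 1z\|_\circ$ for all $X$ and $z$.*

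**Proof.** The $i$th entry of $\boldsymbol F^t(X)-F^t(\bar x)$ is at most $\theta\|x^i-\bar x\|$ in modulus, so this vector has norm at most $\theta\|X^\perp\|$. Also $\|F^t(\bar x)-F^t(z)\|\le\theta\|\bar x-z\|$. ∎

## 3 Algorithm Design

Algorithm 1 is the DPCA of Chen et al. (2022) with one correction step. The only change is that the lag may depend on the player.

> **Algorithm 1.** DPCA with lag profile $\boldsymbol q=(q_1,\dots,q_N)$.
>
> **Initialization:** Choose any $x_0^i\in\mathbb R^N$, integers $q_i\ge1$ and a stepsize $\varepsilon>0$.
>
> **For** $k=0,1,\dots$, each player $i$ computes
> $$x^i_{k+1|k}=\begin{cases}x_k^i,&k<q_i,\\ x_k^i+(x_k^i-x^i_{k-q_i})/q_i,&k\ge q_i,\end{cases}$$
> $$x^i_{k+1}=x^i_{k+1|k}+\alpha\sum_ja_{ij}\big(x^j_{k+1|k}-x^i_{k+1|k}\big)-\varepsilon\,\nabla_iJ_i^{t_{k+1}}(x^i_{k+1|k})\,\mathbf e_i .$$

Given $\mathcal L$, $\mu$ and $\theta$, let $\mathcal E=\mathcal E(\boldsymbol q,\varepsilon)\in[0,\infty]$ be the least number such that
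$$\limsup_{k\to\infty}\mathrm{err}_k\le\mathcal E\,c_2h^2$$
for all initial estimates and all games satisfying Assumptions 1 and 2, with any $c_1,c_2$. We call $(\boldsymbol q,\varepsilon)$ *stable* if $\mathcal E<\infty$. Throughout,
$$\bar q=\max_iq_i,\qquad M=\sum_i\frac{q_i+1}2,\qquad \eta=\frac{\varepsilon\theta^2}{\mu}.$$
Note that $\varepsilon\mu\le\varepsilon\theta\le\eta$.

**The prediction step design:** We choose a set $\mathcal P$ of $m\ge1$ *patient* players with long lags, and give all other players lag one. Let $P$ be the diagonal indicator matrix of $\mathcal P$, and let $B=I-P$.

For $k\ge0$, let $E_k$ and $Y_k$ have rows $e_k^i=x_k^i-x^*(t_k)$ and $y_k^i=x^i_{k+1|k}-x^*(t_{k+1})$. Set $E_{-1}=E_{-2}=0$ and $V_k=E_k-E_{k-1}$. Taylor's formula at $t_k$ gives, for $k\ge q_i$,
$$y_k^i=e_k^i+\frac{e_k^i-e^i_{k-q_i}}{q_i}+b_k^i,\qquad\|b_k^i\|\le\frac{q_i+1}2c_2h^2,\tag{1}$$
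where $b_k^i=x^*(t_k)+(x^*(t_k)-x^*(t_{k-q_i}))/q_i-x^*(t_{k+1})$.

Define $D_k=Y_k-E_k-BV_k$, with rows $d_k^i$. For $k\ge1$ it follows that
$$\sum_i\|d_k^i\|\le\sum_{i\in\mathcal P,\ q_i\le k}\frac{\|e_k^i\|+\|e^i_{k-q_i}\|}{q_i}+Mc_2h^2+\#\{i:q_i>k\}\,c_1h.\tag{2}$$

**The correction step design:** The correction is unchanged, but unequal lags change its effect. Let $u_k=[\nabla_iJ_i^{t_{k+1}}(x^i_{k+1|k})]_{i\in\mathcal V}$. Put $U_{-1}=E_0$ and $U_k=(I-\mathcal L)D_k-\varepsilon\,\mathrm{diag}(u_k)$ for $k\ge0$. Then
$$E_{k+1}=(I-\mathcal L)(E_k+BV_k)+U_k,\qquad k\ge-1.\tag{3}$$
In place of the network average, we follow
$$z_k=\tfrac1m\mathbf 1^T(PE_k+BV_k)=\tfrac1m\mathbf 1^T(PE_{k-1}+V_k).$$
Since $\mathbf 1^T\mathcal L=0$, we have $z_{k+1}=z_k+\mathbf 1^TU_k/m$. For $k\ge0$ this reads
$$z_{k+1}=z_k-\frac\varepsilon m u_k+\frac1m\sum_id_k^i.\tag{4}$$
The effective stepsize is thus $\varepsilon/m$, whereas ordinary averaging gives $\varepsilon/N$.

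## 4 Main Result

Lemma 2 shows that all estimates stay close to $z_k$, which leads to the sufficient condition of Theorem 1. Lemmas 3 and 4 detect instability, which leads to the converse in Theorem 2. Theorem 3 combines the two. The three lemmas are proved in the Appendix.

**Lemma 2.** *Let $\Lambda=N/m^2+\gamma^{-3/2}$. Let $\beta_k>0$ satisfy $\beta_{k+1}\ge(1-\sigma)\beta_k$, where $0\le\sigma\le c\min\{\gamma,m/N\}$. Suppose that (3) holds with $E_{-1}=V_{-1}=0$ and*
$$|U_k|:=\max\{\|U_k\|,\|\mathbf 1^TU_k\|\}\le\beta_k,\qquad-1\le k<K.$$
*Then $\|E_k-\mathbf 1z_k\|_\circ+\|BV_k\|_\circ\le C\Lambda\beta_k$ for all $k\le K$.*

The next two lemmas concern arbitrary lag profiles. For complex $|\lambda|\ge1$, put
$$p_i(\lambda)=1+\frac{1-\lambda^{-q_i}}{q_i},\qquad w_i=\frac{\lambda-p_i}{p_i},\qquad W=\mathrm{diag}(w_i).$$
Note that $\mathrm{Re}\,p_i\ge1$. Let $G(\lambda)=(W+\mathcal L)^{-1}$ whenever the inverse exists. A real matrix $A$ is called *admissible* if $A+A^T\succeq2\mu I$ and $\|A\|_2\le\theta$.

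**Lemma 3.** *Let $(\boldsymbol q,\varepsilon)$ be stable. Then $I+\varepsilon A\circ G(\lambda)$ is invertible for every admissible $A$ and every $|\lambda|>1$ at which $G$ exists. Moreover, $\varepsilon\theta\le2$.*

For $\omega\in[0,\pi]$, define $S(\omega)=\sum_i\big(e^{\mathrm i\omega}-p_i(e^{\mathrm i\omega})\big)=-S_1+\mathrm iS_2$, so that
$$S_1=\sum_i\Big(1-\cos\omega+\frac{1-\cos q_i\omega}{q_i}\Big),\qquad S_2=\sum_i\Big(\sin\omega-\frac{\sin q_i\omega}{q_i}\Big).$$
Every summand of $S_1$ and $S_2$ is nonnegative, and
$$S_1(\omega)\ge N(1-\cos\omega)\ge2N\omega^2/\pi^2.\tag{5}$$

**Lemma 4.** *Let $\kappa\ge2$ and $0<\delta\le1/100$, and let $(\boldsymbol q,\varepsilon)$ be stable. Suppose that either (a) $\eta\le c\delta^2\gamma$, or (b) $N\ge N_0(\gamma,\kappa,\delta)$. Then there is a number $\tilde\varepsilon$ such that, for $\omega\in(0,\pi]$,*
$$S_1(\omega)=(1+\delta)\tilde\varepsilon\mu\quad\Longrightarrow\quad|S(\omega)|>0.99\,\tilde\varepsilon\theta .$$
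*Here $\tilde\varepsilon=\varepsilon$ in case (a), and $\gamma\varepsilon/3\le\tilde\varepsilon\le\varepsilon$ in case (b).*

We first give the sufficient condition.

**Theorem 1.** *There is an absolute constant $c_\star>0$ with the following property. Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. Let $\mathcal P$ be any set of $m\ge1$ players, with $q_i=1$ outside $\mathcal P$. If*
$$\eta\Big(\frac N{m^2}+\gamma^{-3/2}\Big)\le c_\star\delta,\qquad\sum_{i\in\mathcal P}\frac2{q_i}\le(1-\delta)\varepsilon\mu,\tag{6}$$
*then, with $\Delta_0=\sqrt N\|E_0\|+Nc_1h$,*
$$\mathrm{err}_k\le\frac{13\Delta_0}{\delta\varepsilon\mu}\Big(1-\frac\delta{16\bar q}\Big)^k+\frac{5M}{\delta\varepsilon\mu}\,c_2h^2\qquad\text{for all }k\ge0.$$

**Proof.** We take $c_\star\le1/32$, so that $\eta\le\delta/32$. Set $\sigma=\delta/(16\bar q)$ and
$$\Omega_k=\frac{12\Delta_0(1-\sigma)^k+4Mc_2h^2}{\delta\varepsilon\mu},\qquad\beta_k=3\varepsilon\theta\,\Omega_k .$$
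By (6) we have $2m/\bar q\le\varepsilon\mu$, and hence
$$\sigma\le\frac{\delta\varepsilon\mu}{32m}\le\frac{c_\star}{m\Lambda}\le c_\star\min\{\gamma,m/N\}.\tag{7}$$
So $\beta_k$ meets the requirement of Lemma 2 if $c_\star$ is small. Since $(1-\sigma)^{\bar q}\ge1-\delta/16$, we also have $\delta\varepsilon\mu\Omega_k\ge11\Delta_0$ for $k\le\bar q$.

We show by induction on $k\ge1$ that
$$\|z_j\|\le\Omega_j\ \ (j\le k),\qquad|U_j|\le\beta_j\ \ (j<k).\tag{8}$$
Both $\|Y_0\|$ and $\|D_0\|$ are at most $\Delta_0/\sqrt N$, and $\|u_0\|\le\theta\|Y_0\|$. Thus $|U_{-1}|\le\Delta_0$, $|U_0|\le2\Delta_0$ and $\|z_0\|,\|z_1\|\le3\Delta_0$. This proves (8) for $k=1$.

Assume (8) for some $k\ge1$. For $j\le k$ and small $c_\star$, Lemma 2 gives
$$\|E_j-\mathbf 1z_j\|_\circ+\|BV_j\|_\circ\le\frac{3C\Lambda\eta}\kappa\Omega_j\le\frac\delta{16\kappa}\Omega_j.\tag{9}$$
In particular, $\|E_j\|_\circ\le(1+\delta/16)\Omega_j$. We insert this in (2), and use $\Omega_{k-q_i}\le\Omega_k/(1-\delta/16)$ and (6):
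$$\sum_i\|d_k^i\|\le\Big[(1-\delta)\frac{16+\delta}{16-\delta}+\frac\delta4+\frac\delta{11}\Big]\varepsilon\mu\Omega_k\le\Big(1-\frac\delta2\Big)\varepsilon\mu\Omega_k.\tag{10}$$

Let $f(z)=F^{t_{k+1}}(x^*(t_{k+1})+z)$, so that $f(0)=0$. Lemma 1, (9) and (10) give
$$\|u_k-f(z_k)\|\le\theta\|Y_k-\mathbf 1z_k\|_\circ\le\theta\Big(\frac\delta{16\kappa}+2\varepsilon\mu\Big)\Omega_k\le\frac{\delta\mu}8\Omega_k.$$
Hence $\|u_k\|\le2\theta\Omega_k$, and $|U_k|\le\sum_i\|d_k^i\|+\varepsilon\|u_k\|\le\beta_k$.

By Assumption 2,
$$\Big\|z-\frac\varepsilon mf(z)\Big\|\le\Big(1-\frac{2\varepsilon\mu}m+\frac{\varepsilon\mu\eta}{m^2}\Big)^{1/2}\|z\|\le\Big(1-\Big(1-\frac\delta8\Big)\frac{\varepsilon\mu}m\Big)\|z\|.$$
Substituting these estimates in (4) and using (7), we obtain
$$\|z_{k+1}\|\le\Big(1-\frac{\delta\varepsilon\mu}{4m}\Big)\Omega_k\le(1-\sigma)\Omega_k\le\Omega_{k+1}.$$
This completes the induction. Finally, $\mathrm{err}_k\le\|E_k\|_\circ\le\frac{17}{16}\Omega_k$. ∎

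Condition (6) asks for at least about $\sqrt{N\eta}$ patient players whose reciprocal lags sum to at most about $\varepsilon\mu$. The next theorem shows that every stable profile contains such a group.

**Theorem 2.** *Let $\kappa\ge2$, and let $(\boldsymbol q,\varepsilon)$ be stable, with $\boldsymbol q$ arbitrary.*

*i) We have $\varepsilon\mu\le1$ and*
$$\mathcal E\ge M\Big(\frac1{\varepsilon\mu}-\frac1N\Big)\ge\frac M{2\varepsilon\mu}.$$

*ii) Suppose that (a) $\eta\le c\gamma$, or (b) $N\ge N_0(\gamma,\kappa)$. Then there is a number $q_0$ such that $\mathcal P=\{i:q_i>q_0\}$ is nonempty and*
$$\sum_{i\in\mathcal P}\frac1{q_i}\le2\varepsilon\mu,\qquad|\mathcal P|\ge\begin{cases}\sqrt{N\eta}/140&\text{in case (a)},\\ \sqrt{\gamma N\eta}/250&\text{in case (b)}.\end{cases}$$
*Consequently, $\mathcal E\ge|\mathcal P|^2/(8\varepsilon^2\mu^2)$.*

**Proof.** i) Lemma 3 and $\kappa\ge2$ give $\varepsilon\mu\le1$. Let $j$ be a player with the smallest lag, and fix an integer $K$. Take $F^t(x)=\mu(x-\varphi(t)\mathbf e_j)$, where $\varphi$ is periodic and $C^2$ with $|\ddot\varphi|\le c_2$. Choose $\varphi$ so that $\ddot\varphi=-c_2$ on an interval of length $(K+\bar q+2)h$ in each period.

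We work in the $j$th coordinate only. Each period contains $K$ consecutive steps at which (1) holds with $b_k^i=(q_i+1)c_2h^2/2$ for every $i$. Summing the correction step over the players gives
$$\varepsilon\mu\,y_k^j=\sum_i(y_k^i-e^i_{k+1}).$$
Insert (1) and average over these $K$ steps. All differences of errors telescope. In late periods, the average of $e_k^j/(c_2h^2)$ is therefore
$$\frac M{\varepsilon\mu}-\frac{q_j+1}2+O\Big(\frac{N(\mathcal E+1)}{\varepsilon\mu K}\Big).$$
Now let $K\to\infty$, and use $(q_j+1)/2\le M/N$ and $N\ge2$.

ii) Apply Lemma 4 with a parameter $\delta\le1/100$. The theorem uses $\delta=1/100$, and Corollary 1 will use smaller values. Since $S_1(0)=0$ and $S_1(\pi)\ge2N$, there is a least $\omega_0\in(0,\pi]$ with $S_1(\omega_0)=(1+\delta)\tilde\varepsilon\mu$. By (5), $\omega_0\le\pi\sqrt{\tilde\varepsilon\mu/N}$. Put $q_0=\pi/\omega_0$ and $n=|\mathcal P|$.

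For $t\in[0,\pi]$ we have $t-\sin t\le\frac\pi2(1-\cos t)$. Indeed, the right side minus the left side vanishes at both endpoints, and its derivative $\sin t\,(\frac\pi2-\tan\frac t2)$ is first positive and then negative.

A player outside $\mathcal P$ therefore contributes to $S_2(\omega_0)$ at most $\pi/2$ times its contribution to $S_1(\omega_0)$. A player in $\mathcal P$ contributes at most $2\omega_0$ to $S_2(\omega_0)$. By Lemma 4 and $\mu\le\theta/2$,
$$0.99\,\tilde\varepsilon\theta<|S(\omega_0)|\le\sqrt{1+\pi^2/4}\;S_1(\omega_0)+2n\omega_0\le0.945\,\tilde\varepsilon\theta+2n\omega_0 .$$
It follows that $n\ge\sqrt{N\tilde\varepsilon\theta^2/\mu}/140>0$, which gives both bounds on $|\mathcal P|$.

Next, average $S_1$ over $[0,\omega_0]$. By the minimality of $\omega_0$,
$$1.01\,\varepsilon\mu\ge\sum_{i\in\mathcal P}\frac1{q_i}\Big(1-\frac{\sin q_i\omega_0}{q_i\omega_0}\Big)\ge\Big(1-\frac1\pi\Big)\sum_{i\in\mathcal P}\frac1{q_i}.$$
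Thus $\sum_{\mathcal P}1/q_i\le2\varepsilon\mu$. The Cauchy–Schwarz inequality gives $2M\ge\sum_{\mathcal P}q_i\ge n^2/(2\varepsilon\mu)$, and part i) gives the last claim. ∎

We can now compare unequal lags with a common lag $\boldsymbol q=(q,\dots,q)$.

**Theorem 3.** *Let $\kappa\ge2$.*

*i) (Given stepsize.) Let $\eta\le c\gamma^{3/2}$ and $m_*=\lceil\sqrt{N\eta}\,\rceil$. Up to absolute constants,*
$$\inf_{\boldsymbol q}\mathcal E\asymp\Big(\frac{m_*}{\varepsilon\mu}\Big)^2,\qquad\inf_{\text{common }q}\mathcal E\asymp\Big(\frac N{\varepsilon\mu}\Big)^2.$$
*The first order is attained by giving $\Theta(m_*)$ arbitrarily chosen players a lag $\Theta(m_*/\varepsilon\mu)$ and all others lag one.*

*ii) (Square-root law.) Let $N\ge N_0(\gamma,\kappa)$. Up to constants depending only on $\gamma$ and $\kappa$,*
$$\inf_{\varepsilon>0,\ \boldsymbol q}\mathcal E\asymp N,\qquad\inf_{\varepsilon>0,\ \text{common }q}\mathcal E\asymp N^2.$$
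*Moreover, if $\mathcal E(\boldsymbol q,\varepsilon)\le KN$, then $\sum_iq_i\le4KN$, and at least $\sqrt N/K'$ players have lags in $[\sqrt N/K',K'\sqrt N]$. Here $K'$ depends only on $K$ and $\gamma$.*

**Proof.** i) The lower bounds follow from case (a) of Theorem 2. Indeed $|\mathcal P|\ge cm_*$ in general, and $\mathcal P=\mathcal V$ for a common lag.

For the upper bounds, let $\eta\le c_\star\gamma^{3/2}/4$. Take either $m=\lceil2\sqrt{N\eta/c_\star}\,\rceil\le N$ or $m=N$, and give the patient players the lag $\lceil4m/(\varepsilon\mu)\rceil$. Then (6) holds with $\delta=1/2$. Since $N\le m^2/\eta\le m^2/(\varepsilon\mu)$, we have $M\le Cm^2/(\varepsilon\mu)$. Theorem 1 now gives $\mathcal E\le C(m/\varepsilon\mu)^2$.

ii) The upper bounds are part i) with $\eta=c\gamma^{3/2}$. For every stable pair, Theorem 2 gives $\mathcal E\ge M/2\ge N/2$. For a common lag, case (b) gives $\mathcal E\ge N^2/8$.

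Suppose that $\mathcal E\le KN$. Part i) of Theorem 2 gives $\varepsilon\mu\ge1/(2K)$ and $\sum_iq_i\le4KN$. The set $\mathcal P$ from case (b) then has $n\ge c\sqrt{\gamma N/K}$ members, and $\sum_{\mathcal P}1/q_i\le2$. At most $n/4$ of them have $q_i<n/8$, and at most $n/4$ have $q_i>16KN/n$. The remaining $n/2$ or more have lags in the required range. ∎

**Remark 2.** Chen et al. (2022) restrict the stepsize by a condition of the form $\varepsilon<\mu/(2N\theta^2)$. For such stepsizes in part i) we have $m_*=1$, and the gain over every common lag is of order $N^2$. Part ii) shows that a gain of order $N$ remains when both designs use their best stepsizes.

**Remark 3.** For a static game, Theorem 1 gives linear convergence. With $\eta=c\gamma^{3/2}$ and the unequal lags above, the time constant is $O\big(\kappa^2(\gamma^{-3/4}\sqrt N+\gamma^{-3/2})\big)$. For fixed $\gamma$ and $\kappa$ this is $O(\sqrt N)$. By comparison, the restricted monotonicity constant behind the usual analysis is at most $\varepsilon\mu/N$ (Bianchi et al., 2022, Lemma 3).

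For small stepsizes the stability boundary can be located exactly.

**Corollary 1.** *Fix the graph, $\mu$, $\theta\ge2\mu$ and $T>0$. Let $m$ players use the lag $Q=\lceil T/(\varepsilon\mu)\rceil$ and let the others use lag one. For all sufficiently small $\varepsilon$, the profile is stable if $1\le m<T/2$, and unstable if $m=0$ or $m>T/2$.*

**Proof.** If $1\le m<T/2$, apply Theorem 1 with $\delta=1-2m/T$.

Conversely, fix $\delta\le1/100$, let $\eta\le c\delta^2\gamma$, and suppose that the profile is stable. The proof of Theorem 2 shows that $\bar q>\pi/\omega_0\ge1$. Hence $m\ge1$ and $\pi/Q<\omega_0$, so
$$2m/Q\le S_1(\pi/Q)<(1+\delta)\varepsilon\mu .$$
If $2m>T$, this fails when $\delta$ and then $\varepsilon$ are small enough. ∎

**Remark 4.** For $2<T<4$, the profile is stable precisely when one player uses the long lag. Stability is therefore not monotone in the lags. The case $m=N$ shows that the common-lag threshold is asymptotically $2N/(\varepsilon\mu)$.

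## 5 Example

Consider five players on a ring, with $\mu=1$, $\theta=2$ and $Q=\lceil3/\varepsilon\rceil$. The table lists what Theorems 1 and 2 and Corollary 1 give as $\varepsilon\to0$. Its entries are worst-case statements over the class of games, and no simulation is involved.

| Lag profile | Stable | Limiting bounds on $\varepsilon^2\mathcal E$ |
|---|---|---|
| $(1,1,1,1,1)$ | no | $\infty$ |
| $(Q,1,1,1,1)$ | yes | $[1.5,\ 22.5]$ |
| $(Q,Q,1,1,1)$ | no | $\infty$ |
| $(Q,Q,Q,Q,Q)$ | no | $\infty$ |
| $(5Q,5Q,5Q,5Q,5Q)$ | yes | $[37.5,\ 562.5]$ |

Both stable profiles satisfy (6) with $\delta=1/3$. The profile with one patient player stores about $25$ times fewer past estimates, and its upper bound lies below the lower bound for the common lag $5Q$.

## 6 Conclusion

A common lag is far from optimal for the DPCA. Long lags are needed for stability, but only in a small group of players, and assigning them to everyone multiplies the best error by a factor of order $N$ in large, well-connected networks. Our lower bounds concern Algorithm 1. They do not cover other predictors or schemes that relay information. The sharp dependence on the spectral gap and the case of switching graphs remain open.

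## 7 Appendix

### 7.1 Proof of Lemma 2

Recursion (3) is a discrete damped wave equation. We use the classical method of adding small cross terms to the energy (see Haraux & Zuazua, 1988).

Put $r=m/N$ and $|X|_{\mathcal L}^2=\langle X,\mathcal LX\rangle$, so that $\gamma\|X^\perp\|^2\le|X|_{\mathcal L}^2\le\|X^\perp\|^2$. For a sequence $\xi$, let $[\xi]=\max_{-1\le k\le K}\|\xi_k\|/\beta_k$. If $\xi_{-1}=0$ and $2\sigma\le\tau\le1$ with $\tau>0$, induction shows that
$$\|\xi_{k+1}\|\le(1-\tau)\|\xi_k\|+b\beta_k\ \ (k<K)\quad\Longrightarrow\quad[\xi]\le2b/\tau.\tag{11}$$

**i) Energy.** For a pair $(E,V)$, define the unforced step by
$$Y=E+BV,\qquad V^+=BV-\mathcal LY,\qquad E^+=E+V^+.$$
Then (3) reads $(E_{k+1},V_{k+1})=(E_k^+,V_k^+)+(U_k,U_k)$. A superscript $+$ on any quantity means its value at $(E^+,V^+)$. Let
$$H=|E|_{\mathcal L}^2+\|V^\perp\|^2,\quad R=\|PV\|^2+|BV|_{\mathcal L}^2,\quad s=\mathbf 1^TPV,\quad a=\mathbf 1^TPE^\perp .$$
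Directly from the definitions,
$$\gamma\|V^\perp\|^2\le2R,\qquad\|s\|^2\le mR,\qquad\|a\|^2\le mH/\gamma,\qquad\bar v^+=\bar v-s/N.\tag{12}$$
Expanding the squares gives
$$|E^+|_{\mathcal L}^2+\|V^+\|^2=|E|_{\mathcal L}^2+\|V\|^2-R-\langle Y,\mathcal L^2(I-\mathcal L)Y\rangle.\tag{13}$$
The last inner product is nonnegative, and $|E|_{\mathcal L}^2+\|V\|^2=H+N\|\bar v\|^2$.

Let $\psi=\langle E^\perp-V^\perp,V\rangle$. Then $\gamma|\psi|\le\frac32H$, and
$$\psi^+-\psi=\|V^\perp\|^2-|E|_{\mathcal L}^2-\langle E^\perp,PV\rangle-\langle E,\mathcal LBV\rangle .$$
After multiplication by $\gamma$, the last two terms together are at most $\sqrt\gamma\,|E|_{\mathcal L}\sqrt{2R}\le\frac\gamma2|E|_{\mathcal L}^2+R$. By (12), it follows that $\gamma(\psi^+-\psi)\le-\frac\gamma2H+4R$.

The quadratic form $\Phi=H+\frac\gamma8\psi$ therefore satisfies $\frac12H\le\Phi\le2H$ and, by (13),
$$\Phi^++N\|\bar v^+\|^2\le\Phi+N\|\bar v\|^2-\tfrac\gamma{16}H-\tfrac12R.\tag{14}$$
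By (12) we also have $N\|\bar v\|^2-N\|\bar v^+\|^2\le2\langle\bar v,s\rangle\le2m\|\bar v\|^2+\frac12R$. Hence
$$\Phi^+\le(1-\gamma/32)\Phi+2m\|\bar v\|^2.$$

The function $\sqrt\Phi$ is a seminorm, and $\Phi(U,U)\le2\|U\|^2$. With $\nu=[\sqrt\Phi\,]$ we obtain
$$(1-\sigma)\nu\le\big((1-\gamma/32)\nu^2+2m[\bar v]^2\big)^{1/2}+\sqrt2 .$$
Either $2m[\bar v]^2\ge\gamma\nu^2/64$, or the right side is at most $(1-\gamma/128)\nu+\sqrt2$. For $\sigma\le\gamma/256$, both alternatives give
$$\nu\le C\big(1/\gamma+\sqrt{m/\gamma}\,[\bar v]\big).\tag{15}$$

**ii) The average.** Let $\zeta_k=z_k-\bar e_k$. The identity $mz_{k+1}=m\bar e_k+a_k+N\bar v_{k+1}$ yields
$$\bar v_{k+1}=r\Big(\zeta_k+\frac{\mathbf 1^TU_k}m\Big)-\frac{a_k}N,\qquad\zeta_{k+1}=(1-r)\Big(\zeta_k+\frac{\mathbf 1^TU_k}m\Big)+\frac{a_k}N.$$
Using (11), (12) and $\beta_k\le2\beta_{k+1}$, we get
$$[\zeta]\le\frac{2N}{m^2}+\frac{2[a]}m,\qquad[\bar v]\le\frac6m+\frac{6[a]}N,\qquad[a]\le\sqrt{2m/\gamma}\;\nu.\tag{16}$$

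**iii) Closing the estimates.** We claim that
$$\nu+\sqrt m\,[\bar v]\le C/\gamma.\tag{17}$$
Inequalities (15) and (16) give $\nu\le C/\gamma+C(r/\gamma)\nu$. Hence there is an absolute constant $c_0>0$ such that $r\le c_0\gamma$ implies $\nu\le C/\gamma$. In that case (17) follows from (16).

Now suppose that $r>c_0\gamma$. Let $\phi=r^{-1}\langle\bar v,\mathbf 1^TP(E^\perp-V^\perp)\rangle$. Since $\mathbf 1^TPV^\perp=s-m\bar v$,
$$\phi^+-\phi=-N\|\bar v\|^2+r^{-1}\langle\bar v,s\rangle-\langle s,a\rangle/m .$$
From (12) we obtain
$$\gamma(\phi^+-\phi)\le-\frac\gamma2N\|\bar v\|^2+\frac\gamma2H+\frac{1+c_0^{-1}}2R,\qquad\gamma|\phi|\le c_0^{-1/2}\big(H+N\|\bar v\|^2\big).$$
Let $\Psi=\Phi+N\|\bar v\|^2+c'\gamma\phi$ with a small absolute constant $c'>0$. Then $\Psi\asymp H+N\|\bar v\|^2$, and (14) gives $\Psi^+\le(1-c\gamma)\Psi$. Also $\Psi(U,U)\le2\|U\|^2$. Applying (11) to the seminorm $\sqrt\Psi$ gives $[\sqrt\Psi\,]\le C/\gamma$, which proves (17).

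Finally, (16) and (17) give $[E^\perp]\le C\gamma^{-3/2}$ and $[\zeta]\le C\Lambda$. We have $\|E-\mathbf 1z\|_\circ=\|E^\perp\|+\|\zeta\|$ and
$$\|BV\|_\circ\le\|V\|_\circ+2\|PV\|\le3\|V^\perp\|+3\sqrt m\|\bar v\|.$$
The lemma follows from these relations and (17). ∎

### 7.2 Proof of Lemma 3

For admissible $A$, the map $F^t(x)=A(x-x^*(t))$ is the pseudogradient of a quadratic game satisfying Assumption 2. Given $v\in\mathbb R^N$, let $x^*$ be a smooth bump that equals $v$ at $t_{\bar q+1}$ and vanishes at all other sampling times. Start from zero estimates.

The estimates stay zero up to time $\bar q$. The secant formula therefore holds for all $k\ge0$, with zero values at negative times. By stability all iterates are bounded, so the transforms $\hat X=\sum_{k\ge0}X_k\lambda^{-k}$ converge for $|\lambda|>1$.

Let $X_k$ and $Z_k$ have rows $x_k^i$ and $x^i_{k+1|k}$. Algorithm 1 gives
$$\hat Z=\mathrm{diag}(p_i)\hat X,\qquad\lambda\hat X=(I-\mathcal L)\hat Z-\varepsilon\,\mathrm{diag}(\hat u).$$
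Hence $\hat Z_{ij}=-\varepsilon G_{ij}\hat u_j$. Since $\hat u_i=\sum_jA_{ij}\hat Z_{ij}-\lambda^{-\bar q}(Av)_i$, we obtain
$$(I+\varepsilon A\circ G)\hat u=-\lambda^{-\bar q}Av .$$
As $A$ is invertible and $v$ is arbitrary, $I+\varepsilon A\circ G$ is onto, and therefore invertible.

For the second claim, take $A=\theta I$ and real $\lambda<-1$. Then $1\le p_i\le3$ and $\lambda-1\le w_i<-1$. So $-(W+\mathcal L)$ is positive definite with diagonal entries at most $1-\lambda$, which implies $G_{11}\le-1/(1-\lambda)$.

If $\varepsilon\theta>2$, the function $1+\varepsilon\theta G_{11}(\lambda)$ is negative near $\lambda=-1$ and tends to $1$ as $\lambda\to-\infty$. It therefore vanishes at some $\lambda<-1$, contradicting the first claim. ∎

### 7.3 Proof of Lemma 4

By Lemma 3, $\varepsilon\theta\le2$. Let $\mathcal L^\dagger$ be the pseudoinverse of $\mathcal L$, so that $\|\mathcal L^\dagger\|_2\le1/\gamma$.

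**i) Choice of two players and of $\tilde\varepsilon$.** In case (a), take players $1,2$ and put $g=0$.

In case (b), fix a small tolerance $\xi_0>0$. The diagonal entries of $\mathcal L^\dagger$ lie in $[0,1/\gamma]$, so some interval of length $\xi_0$ contains at least $N/\lceil1/(\gamma\xi_0)\rceil$ of them. Each row has at most $(\gamma\xi_0)^{-2}$ entries of modulus above $\xi_0$. For large $N$ we can therefore relabel the players so that, with $g=\mathcal L^\dagger_{11}$,
$$|\mathcal L^\dagger_{22}-g|\le\xi_0,\qquad|\mathcal L^\dagger_{12}|\le\xi_0 .$$

In both cases, define $1/\tilde\varepsilon=1/\varepsilon+(1+\delta)\mu g$. Since $\varepsilon(1+\delta)\mu g\le2/\gamma$, the number $\tilde\varepsilon$ lies in the stated range.

Suppose, for a contradiction, that $S_1(\omega)=(1+\delta)\tilde\varepsilon\mu$ and $|S(\omega)|\le0.99\,\tilde\varepsilon\theta$.

**ii) The matrix $G$ at $\lambda=e^{\mathrm i\omega}$.** By (5), $\omega\le\pi\sqrt{\varepsilon\mu/N}$. The numbers $\chi_i=\lambda-p_i$ lie in one quadrant, so $\sum_i|\chi_i|\le\sqrt2|S|$. We also have $|\chi_i|\le2\omega$, $|p_i|\ge1$ and $|p_i-1|\le\omega$. With $\varrho=\|W\mathbf 1\|/\gamma$, it follows that
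$$\Big|\sum_iw_i-S\Big|\le\sqrt2\,\omega|S|,\qquad\varrho\le\frac{\sqrt2|S|}\gamma,\qquad\varrho^2\le\frac{3\omega|S|}{\gamma^2}.$$
In case (a), each of $\omega$, $\varrho$ and $|S|/\gamma$ is at most $C\sqrt c\,\delta/\kappa$, where $c$ is the constant in the hypothesis. In case (b), $|S|\le2$, and $\omega,\varrho\to0$ uniformly as $N\to\infty$. In both cases we may assume that $\omega+\varrho\le1/6$.

Let $(W+\mathcal L)y=tS\mathbf e_j$ with $t\in\{0,1\}$. Multiplying by $\mathcal L^\dagger$ and by $\mathbf 1^T$ gives
$$\|y^\perp-tS\mathcal L^\dagger\mathbf e_j\|\le\varrho\big(|\bar y|+\|y^\perp\|\big),\qquad|S|\,|\bar y-t|\le\sqrt2\,\omega|S||\bar y|+\gamma\varrho\|y^\perp\|.$$
The first inequality implies $\|y^\perp\|\le(2t+3|\bar y|)|S|/\gamma$. The second then gives
$$|\bar y-t|\le2\varrho t+3(\omega+\varrho)|\bar y|.$$
For $t=0$ we conclude that $y=0$, so $G$ exists. For $t=1$ we conclude that
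$$|SG_{ij}-1-S\mathcal L^\dagger_{ij}|\le C(\omega+\varrho)(1+|S|/\gamma).$$

Let $\xi=\max_{i,j\le2}|SG_{ij}-1-SgI_{ij}|$. In case (a), $\xi\le C\sqrt c\,\delta/\kappa$. In case (b), $\xi$ can be made arbitrarily small by choosing $\xi_0$ and then $N_0$.

**iii) A destabilizing game.** We seek $A=\mathrm{diag}(A_0,\mu I_{N-2})$, with $A_0$ real and $2\times2$, such that $I+\varepsilon A\circ G$ annihilates $(1,\mathrm i,0,\dots,0)^T$. This requirement is equivalent to
$$A_{11}SG_{11}+\mathrm iA_{12}SG_{12}=-S/\varepsilon,\qquad A_{22}SG_{22}-\mathrm iA_{21}SG_{21}=-S/\varepsilon.\tag{18}$$
These are two real $2\times2$ linear systems, in the unknowns $(A_{11},A_{12})$ and $(A_{22},-A_{21})$.

If $SG_{ij}$ is replaced by $1+SgI_{ij}$, both systems have the coefficient matrix
$$\begin{bmatrix}1-S_1g&0\\S_2g&1\end{bmatrix},\qquad\text{where }1-S_1g=\tilde\varepsilon/\varepsilon .$$
Its inverse has norm at most $\Gamma$, where $\Gamma=1$ in case (a) and $\Gamma=C/\gamma^2$ in case (b). The corresponding solution is
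$$A_0'=\frac1{\tilde\varepsilon}\begin{bmatrix}S_1&-S_2\\S_2&S_1\end{bmatrix}.$$
It has symmetric part $(1+\delta)\mu I$ and spectral norm at most $0.99\,\theta$.

For small $c$ in case (a), or large $N_0$ in case (b), the systems (18) are thus nonsingular, and
$$\|A_0-A_0'\|_2\le C\Gamma\xi\theta\le\delta\mu/2 .$$
Hence $A_0+A_0^T\succ2\mu I$ and $\|A_0\|_2<\theta$.

Keep the number $S$ fixed in (18), and move $\lambda$ slightly outside the unit circle. By continuity, $G(\lambda)$ still exists, (18) remains solvable, and both strict inequalities persist. We obtain an admissible $A$ for which $I+\varepsilon A\circ G(\lambda)$ is singular at some $|\lambda|>1$. This contradicts Lemma 3. ∎
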